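\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Nzero}{N^{(0)}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\EA}{\mathcal{A}}
\newcommand{\EB}{\mathcal{B}}
\newcommand{\EC}{\mathcal{C}}
\newcommand{\ED}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\EF}{\mathcal{F}}
\newcommand{\EG}{\mathcal{G}}
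\newcommand{\EQ}{\mathcal{Q}}
\newcommand{\ES}{\mathcal{S}}

\begin{document}

\title{On Temporary Subsidies against Statistical Discrimination:\\ A Short Proof for the Hybrid Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Komiyama and Noda study a hiring market in which myopic firms may never learn about a minority group. Their main theorem states that a temporary subsidy, the hybrid mechanism, attains $\tO(\sqrt N)$ regret over $N$ rounds with a budget of $\tilde\Theta(1)$. We prove this theorem from one lemma about a single round, the standard bounds on confidence widths, and the Cauchy--Schwarz inequality. The proof needs neither matrix concentration nor a count of the hires from each group. It also covers asymmetric groups, a case they left open. We add a short proof of their companion theorem on the failure of laissez-faire, and we identify parameter values that each theorem must exclude.
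\end{abstract}

\section{Introduction}

\emph{Statistical discrimination} can result from a shortage of data alone. Firms that underrate a group seldom hire its members, and so they seldom see the evidence that would correct them. \citet{KN}, henceforth KN, formalize this loop as a linear contextual bandit problem. They show that under \emph{laissez-faire} a minority group may never be hired. Their remedy, the \emph{hybrid mechanism}, subsidizes a worker by the width of the confidence bound on her skill, but only when that width exceeds a threshold. Their main theorem (KN, Theorem~5) states that the mechanism has $\tO(\sqrt N)$ expected regret and pays $\tilde\Theta(1)$ in expected subsidies.\footnote{Theorem numbers and comments on proofs refer to the arXiv text of KN.}

The difficulty is that the mechanism is not optimistic. An unsubsidized worker can be undervalued, so regret depends on the uncertainty about workers who are \emph{not} hired. KN respond by arguing that information accumulates at a linear rate. They compare the mechanism with a counterfactual upper confidence bound (UCB) rule, count two kinds of rounds with Hoeffding's inequality, bound the covariance of a truncated normal vector, and apply the matrix Azuma inequality to the smallest eigenvalue of each data matrix.

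This paper replaces those steps with one observation. Consider the group whose confidence ellipsoid is longest relative to its coefficient. With constant probability, a candidate from this group is the best by a clear margin and has a sizable component along the longest axis of the ellipsoid. If she is hired, the hire has a large width. If she is rejected, the hire has been badly overvalued, and again has a large width. Hence the width of the hired worker controls the uncertainty about every group in every direction. The squared widths of the hired workers have a polylogarithmic sum, by a telescoping determinant. The bounds on regret and on subsidies then both follow from the Cauchy--Schwarz inequality.

The argument is in Appendix~\ref{app:hybrid}. The only bandit result it imports is the confidence bound from which the mechanism is defined. It retains the linear dependence on the number of candidates that appears in KN's calculation. It does not use symmetry, so it answers KN's question of whether the mechanism works for asymmetric groups. We also prove the lower bound contained in the claim $\tilde\Theta(1)$, and we give a short proof of the laissez-faire theorem (KN, Theorem~2).

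Both theorems need a qualification. The subsidy bound requires a nonzero coefficient $\theta$, which KN assume implicitly when they divide by $\|\theta\|$. The laissez-faire theorem requires, in addition, that mean skill be nonnegative. Appendix~\ref{app:excluded} shows that the statements are false without these conditions.

\section{Related Literature}

\paragraph{Statistical Discrimination}
The model, the mechanism, and the two theorems are due to KN. We know of no proof of the hybrid theorem other than theirs. We use none of the lemmas they prove, and two of those would need repair. One asserts that a unit-variance normal variable conditioned to exceed $c$ has variance at least $1/10$. The proof of their proportionality lemma uses $\Prob[Z\ge c]\ge e^{-\alpha^2/2}\,\Prob[Z\ge c-\alpha]$ for a standard normal $Z$ and $\alpha>0$. Both inequalities fail for large $c$.

\paragraph{Social Learning}
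\citet{BHSS} prove learning failures for myopic agents by combining anti-concentration for one arm with Ville's inequality for the other. Our laissez-faire proof applies this device to the decomposition into events used by KN. Its outline is therefore not new.

\paragraph{Multi-armed Bandit}
The confidence bound is from \citet{APS}. The determinant argument is the elliptical potential lemma \citep{DHK,APS}. Analyses of greedy rules under diverse contexts \citep{KMRWW,BBK,KO} establish linear growth of the smallest eigenvalue of the data matrix. \citet{SZ} likewise show that information grows linearly for a UCB rule that turns greedy at a preset time. This is the step that we avoid.

Several of our ingredients have precedents. Contexts in which an arm is best by a margin are used by \citet{GZ}, \citet{KMRWW}, and \citet{SZ}. The last of these also use anti-concentration in every direction. Charging an error to the expected width of the chosen arm, through an event of constant probability, comes from the analysis of Thompson sampling \citep{AG,AL}. \citet{BAJC} bound the width of the chosen arm from below in terms of the least explored direction and insert the bound into a potential. Their source of exploration is the curvature of a fixed action set. \citet{OL} analyze a different bonus that falls short of optimism. None of these papers treats the hybrid mechanism. Our contribution is Lemma~\ref{lem:key} and the observation that it suffices.

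\section{Model}

\paragraph{Basic Setting}
There is a finite set $G$ of groups. Each round $n=1,\dots,N$ brings new candidates $i=1,\dots,K$, where $K\ge2$ and $K_g\ge1$ of them belong to group $g$. Candidate $i$ has a group $g(i)$, observable characteristics $x_i\in\mathbb R^d$, and skill
\[
y_i=q_i+\epsilon_i,\qquad q_i=x_i'\theta_{g(i)},\qquad
x_i\sim\mathcal N(\mu_{g(i)},\sigma_{g(i)}^2I_d),\qquad
\epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2).
\]
All draws are independent, all variances are positive, and the unknown coefficients satisfy $\|\theta_g\|\le S$. Firm $n$ hires one candidate $\iota=\iota(n)$, whose skill then becomes public. The first $\Nzero$ rounds form an initial phase, in which each hire is an independent draw from a prespecified group. We write $\EF_n$ for the $\sigma$-field generated by the rounds before $n$, and we drop $n$ from the notation when it is clear.

\paragraph{Prediction}
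Firms run a separate ridge regression for each group. With sums taken over the members of $g$ hired before round $n$,
\[
V_g=\lambda I_d+\sum xx',\qquad \htheta_g=V_g^{-1}\sum xy,\qquad \hat q_i=x_i'\htheta_{g(i)}.
\]

\paragraph{Mechanism}
The government attaches a subsidy $s_i\ge0$ to each candidate. The firm hires a maximizer of $\hat q_i+s_i$, with arbitrary tie-breaking.

\paragraph{Regret and Budget}
Let $\reg(n)=\max_iq_i-q_\iota$. The two measures of performance are
\[
\Reg(N)=\sum_n\reg(n),\qquad \Sub(N)=\sum_n s_{\iota(n)}.
\]
Here and below, sums and intersections over $n$ run over $\Nzero<n\le N$.

\paragraph{Asymptotics}
We let $N\to\infty$. The sizes $K_g$ may depend on $N$. All other parameters are fixed, and implied constants may depend on them. A tilde hides powers of $\log(KN)$.\footnote{In their analysis of UCB, KN let $\lambda$ grow logarithmically. Our proofs of Theorem~\ref{thm:hybrid} and Corollary~\ref{cor:polylog} are written to cover every $\lambda=\tO(1)$ that is bounded away from zero.} KN state both theorems under the following assumption.

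\begin{assp}[Two Symmetric Groups]\label{assp:sym}
$G=\{1,2\}$, and $(\mu_g,\sigma_g,\theta_g)=(\mu,\sigma,\theta)$ for both groups.
\end{assp}

\section{Laissez-Faire}

Under laissez-faire, every subsidy is zero. The minority, group $2$, may then be shut out of the market.

\begin{definition}[Perpetual Underestimation]
A group is \emph{perpetually underestimated} if none of its members is hired after the initial phase.
\end{definition}

\begin{thm}[Failure of Laissez-Faire]\label{thm:lf}
Suppose Assumption~\ref{assp:sym}, with $d=1$, $\theta\ne0$, and $\mu\theta\ge0$. Let $K_2=1$ and $K_1>\log_2N$, and let the initial phase contain at least one member of group $1$. Under laissez-faire, group $2$ is perpetually underestimated with probability $\Omega(1/\log^2N)$, and
\[
\Ex[\Reg(N)]=\Omega\left(\frac{N}{K\log^3N}\right).
\]
In particular, expected regret is $\tilde\Omega(N)$ when $K$ is polylogarithmic in $N$.
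\end{thm}

\paragraph*{Proof.} See Appendix~\ref{app:lf}.

\medskip
The minority's initial estimate may happen to be close to zero. All of its candidates then receive estimated skills close to zero. Meanwhile, a pool of more than $\log_2N$ majority candidates can supply a better-looking worker in every round. KN's proof requires a sufficiently large initial sample of the majority, whereas one observation suffices here.

\section{The Hybrid Mechanism}

KN use the following confidence sets, in which we have substituted their choice $\delta=1/N$. We write $\|x\|_A=\sqrt{x'Ax}$.

\begin{definition}[Confidence Set and Width]
The confidence set of group $g$ is $\EC_g=\{\vartheta:\|\vartheta-\htheta_g\|_{V_g}\le\beta_g\}$, where
\[
\beta_g=\sigma_\epsilon\sqrt{d\log\bigl(N\det(V_g/\lambda)^{1/2}\bigr)}+\sqrt\lambda\,S.
\]
The \emph{width} of a candidate $i$ from group $g$ is
\[
w_i=\max_{\vartheta\in\EC_g}x_i'\vartheta-\hat q_i=\beta_g\|x_i\|_{V_g^{-1}}.
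\]
\end{definition}

\begin{definition}[Hybrid Mechanism]
The \emph{hybrid mechanism} with parameter $a\ge0$ sets $s_i=w_i$ if $w_i>a\|\htheta_{g(i)}\|$, and $s_i=0$ otherwise.
\end{definition}

The case $a=0$ is the UCB mechanism. Our bounds involve the smallest probability that a given candidate is the best one,
\[
p=\min_i\Prob\bigl[q_i=\max\nolimits_jq_j\bigr].
\]
When all $\theta_g\ne0$, the $q_i$ are independent nondegenerate normal variables, so $p>0$. If the groups are also symmetric, then $p=1/K$.

\begin{thm}[Regret and Budget of the Hybrid Mechanism]\label{thm:hybrid}
Suppose that $\theta_g\ne0$ for every $g$. For every $a\ge0$, the hybrid mechanism satisfies
\[
\Ex[\Reg(N)]=\tO(\sqrt N/p).
\]
For every $a>0$, it also satisfies
\[
\Ex[\Sub(N)]=\tO(1/p)\qquad\text{and}\qquad\Ex[\Sub(N)]=\tilde\Omega(1).
\]
In particular, under Assumption~\ref{assp:sym}, with $K$ fixed or polylogarithmic in $N$, expected regret is $\tO(\sqrt N)$ and, for $a>0$, the expected total subsidy is $\tilde\Theta(1)$.
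\end{thm}

\paragraph*{Proof.} See Appendix~\ref{app:hybrid}.

\medskip
The last sentence is KN's Theorem~5. (Its regret claim is trivial when $\theta=0$.) The dependence on $K$ matters, because Theorem~\ref{thm:lf} concerns markets with $K>\log_2N$. A bound exponential in $K$ would not separate the mechanism from laissez-faire in those markets.

The proof shows that the squared radii of the confidence sets, suitably truncated, have a polylogarithmic sum. This yields more than KN claim.

\begin{cor}[Polylogarithmic Regret]\label{cor:polylog}
In the setting of Theorem~\ref{thm:hybrid}, if $d\ge2$, then $\Ex[\Reg(N)]=\tO(K^2/p^2)$.
\end{cor}

\paragraph*{Proof.} See Appendix~\ref{app:polylog}.

\begin{remark}
Our constants grow exponentially in $(a/\min_g\sigma_g)^2$. The same is true in KN's calculation, where the coefficient in the exponent is smaller. We have not tried to optimize that coefficient.
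\end{remark}

\section{Conclusion}

The hybrid mechanism works because a clearly superior candidate, with characteristics in a poorly explored direction, can lose only to a worker about whom little is known. Either outcome is informative, and the total information that hiring can produce is polylogarithmic. This accounts for both the small regret and the small budget, whether or not the groups are symmetric.

\appendix

\section{Lemmas}\label{app:lemmas}

This section collects routine facts that hold under every mechanism. We cite two results.

\emph{Ville's inequality} states that a nonnegative martingale that starts at a value at most $1$ ever reaches $c>0$ with probability at most $1/c$.

\emph{The confidence bound} \citep[Theorem~2]{APS} concerns ridge regression with predictable regressors, conditionally $\sigma_\epsilon$-sub-Gaussian errors, and $\|\theta\|\le S$. It states that, with probability at least $1-\delta$, at all times
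\begin{equation}\label{eq:aps}
\|\htheta-\theta\|_V\le\sigma_\epsilon\sqrt{2\log\bigl(\det(V/\lambda)^{1/2}/\delta\bigr)}+\sqrt\lambda\,S.
\end{equation}

Let $\EE_n\in\EF_n$ be the event that $\theta_g\in\EC_g$ for every $g$ in round $n$, and let $\EE=\bigcap_n\EE_n$. Take $N\ge3$. Let $L$ be the maximum of $\sqrt{\log N}$ and the norms of all characteristics drawn in rounds $1,\dots,N$. Finally, let $W=\sum_nw_{\iota(n)}^2$.

\begin{lem}[Standard Bounds]\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(a)] $\Prob[\EE^c]\le|G|/N$ if $d\ge2$, and $\Prob[\EE^c]=O(N^{-1/2}\log N)$ if $d=1$.
\item[(b)] $W=O(\lambda L^6)$ on every sample path.
\item[(c)] There is a deterministic $\ell=\tO(1)$ with $\Prob[L>\ell]\le N^{-2}$. For fixed $k\ge1$ and every event $\EA$, we have $\Ex[L^k\Ind_\EA]=\tO(\Prob[\EA]+1/N)$.
\end{enumerate}
\end{lem}

\paragraph*{Proof.}
(a) For $d\ge2$, apply \eqref{eq:aps} with $\delta=1/N$ to each group, using the zero regressor in rounds when another group is hired.

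For $d=1$, KN's radius has the factor $1$ where \eqref{eq:aps} has $2$, so we argue directly. Fix a group, and let $M=\sum x\epsilon/\sigma_\epsilon$, summed over its past hires. Since $\htheta-\theta=(\sigma_\epsilon M-\lambda\theta)/V$, a failure of coverage requires $M^2>V\log(N\sqrt{V/\lambda})$. Ville's inequality for $\exp(\pm uM-u^2V/2)$, with $u=m/v$, shows that $\{|M|\ge m,\ V\le v\}$ ever occurs with probability at most $2e^{-m^2/(2v)}$. Put $\zeta=1+1/\log N$. Summing over the ranges $\zeta^k\le V/\lambda<\zeta^{k+1}$ bounds the failure probability by
\[
2\sum_{k\ge0}(N\zeta^{k/2})^{-1/(2\zeta)}=\frac{2N^{-1/(2\zeta)}}{1-\zeta^{-1/(4\zeta)}}=O(N^{-1/2}\log N).
\]

(b) At all times, $0\le\log\det(V_g/\lambda)\le d\log(1+NL^2/\lambda)=O(L^2)$. Hence $\beta_g^2=O(\lambda L^2)$. A hire from group $g$ multiplies $\det V_g$ by $1+u$, where $u=\|x_\iota\|^2_{V_g^{-1}}\le L^2/\lambda$. Because $u\le(1+L^2/\lambda)\log(1+u)$ and the logarithms telescope, the values $u$ sum to $O(L^4)$. Finally, $w_\iota^2=\beta_g^2u$.

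(c) Each standardized vector $z=(x-\mu_g)/\sigma_g$ has $\Ex[e^{\|z\|^2/4}]=2^{d/2}$. By Markov's inequality and a union bound, $\max\|z\|^2$ exceeds $4\log(2^{d/2}KN)+4u$ with probability at most $e^{-u}$. This gives $\ell$ and shows that each moment of $L$ is $\tO(1)$. Then $\Ex[L^k\Ind_\EA]\le\ell^k\Prob[\EA]+\Ex[L^{2k}]^{1/2}/N$. \qed

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lf}}\label{app:lf}

Changing the signs of $\theta$ and of all characteristics if necessary, assume $\theta>0$ and $\mu\ge0$. Put $\gamma=1/\log N$. In round $n$, let $m_n$ be the largest characteristic in the majority, and let $z_n$ be that of the minority candidate. Consider the auxiliary process that always hires the worker with characteristic $m_n$ after the initial phase. In this process $\htheta_2$ keeps its initial value. Define
\[
\EA=\{|\htheta_2|<\theta\gamma^2/2\},\qquad
\EB_n=\{m_n\ge\gamma,\ |z_n|\le1/\gamma\},
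\]
and let $\EQ$ be the event that $\htheta_1\ge\theta/2$ after every majority hire of the auxiliary process. If all these events hold, then $m_n\htheta_1\ge\theta\gamma/2>z_n\htheta_2$ in every round. By induction, laissez-faire then coincides with the auxiliary process, and group $2$ is perpetually underestimated.

\paragraph{Probability.}
If the minority has no initial sample, then $\htheta_2=0$. Otherwise, $\htheta_2$ is normal given the initial characteristics, and its density is bounded below near zero whenever the minority's squared characteristics sum to a value in $[1,2]$. In both cases, $\Prob[\EA]=\Omega(\gamma^2)$.

The events $\EB_n$ are independent of one another and of $\EA$. For large $N$,
\[
\Prob[\EB_n^c]\le(1/2+\gamma/\sigma)^{\log_2N}+\Prob[|z_n|>\log N]=O(1/N),
\]
so $\Prob[\bigcap_n\EB_n]=\Omega(1)$.

Let $Y_k$ be the sum of $\theta x^2/2+x\epsilon$ over the first $k$ majority hires of the auxiliary process, including the initial ones. Then $\EQ$ says that $Y_k\ge\lambda\theta/2$ for all $k\ge1$. Let $\EG$ be generated by the minority's initial data and all characteristics after the initial phase. The event $\{Y_1\ge\lambda\theta/2+\sigma_\epsilon^2/\theta\}$ is independent of $\EG$ and has a fixed positive probability. Given $\EG$, all characteristics, and $Y_1$, the process $\exp(-\theta(Y_k-Y_1)/\sigma_\epsilon^2)$ is a martingale. By Ville's inequality, it stays below $e$ with probability at least $1-1/e$. Hence $\Prob[\EQ\mid\EG]$ is at least a positive constant. Since $\EA,\EB_n\in\EG$, all the events hold together with probability $\Omega(\gamma^2)$.

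\paragraph{Regret.}
Suppose first that $K\le N$. Choose $\tau$ with $\Prob[z_n>\tau]=1/K$, and let
\[
\ED_n=\{\gamma\le m_n\le\tau\}\cap\{\tau+\gamma\le z_n\le1/\gamma\}\subseteq\EB_n.
\]
The first event has probability at least $(1-1/K)^{K-1}-O(1/N)=\Omega(1)$. For the second, $\Prob[\tau\le z_n\le1/\gamma-\gamma]\ge1/K-o(1/N)$, and moving a point of this interval up by $\gamma$ multiplies the density by at least $e^{-1/\sigma^2}$. Thus $\Prob[\ED_n]=\Omega(1/K)$. Replacing $\EB_n$ by $\ED_n$ for a single $n$ in the argument above shows that $\reg(n)\ge\theta\gamma$ with probability $\Omega(\gamma^2/K)$. Summing over $n$ gives the claim.

If $K>N$, a constant lower bound suffices. With a fixed positive probability, the initial estimate $\htheta_1$ is negative and, in the next round, the characteristic of the first majority candidate exceeds those of the second majority candidate and the minority candidate by at least $1$. The regret in that round is then at least $\theta$. \qed

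\subsection{Proof of Theorem~\ref{thm:hybrid}}\label{app:hybrid}

Let $\rho_g=\beta_g/\sqrt{\lambda_{\min}(V_g)}$ be the length of the longest semi-axis of $\EC_g$. Let $v_g$ be a unit eigenvector for $\lambda_{\min}(V_g)$, with its sign chosen so that $v_g'\theta_g\ge0$. On $\EE_n$, every candidate $i$ from group $g$ satisfies
\begin{equation}\label{eq:basic}
\rho_g|v_g'x_i|\le w_i\le\rho_g\|x_i\|,\qquad
|\hat q_i-q_i|\le w_i,\qquad
\|\htheta_g-\theta_g\|\le\rho_g.
\end{equation}
The firm's choice gives $q_i-w_i+s_i\le\hat q_i+s_i\le\hat q_\iota+s_\iota\le q_\iota+2w_\iota$. Thus, on $\EE_n$,
\begin{equation}\label{eq:choice}
q_i-q_\iota\le(w_i-s_i)+2w_\iota.
\end{equation}
We measure the market's uncertainty by the $\EF_n$-measurable quantity
\[
r_n=\min\Bigl\{1,\ \max_g\frac{\rho_g}{\|\theta_g\|}\Bigr\}.
\]

\begin{lem}[Width of the Hired Worker]\label{lem:key}
There is a constant $c>0$ such that, for every $n>\Nzero$,
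\[
\Ex[w_\iota^2\mid\EF_n]\ge c\,p^2r_n^2\qquad\text{on }\EE_n.
\]
\end{lem}

\paragraph*{Proof.}
Fix a constant $b>0$ with $b\ge a$, and condition on $\EF_n$. Let $g$ attain the maximum in the definition of $r_n$. Write $t=\|\theta_g\|$, $\rho=\rho_g$, and $v=v_g$, so that $tr_n=\min\{t,\rho\}$. Fix an index $i$ in group $g$, and let
\[
\ES=\Bigl\{|v'x_i|\ge2b,\quad q_i\ge\max_{j\ne i}q_j+4bt\Bigr\}.
\]

\emph{On $\ES$, we have $w_\iota\ge btr_n$.} By \eqref{eq:basic}, $w_i\ge2b\rho$, which settles the case $\iota=i$. Suppose $\iota\ne i$. Either $s_i=w_i$, or
\[
w_i\le a\|\htheta_g\|\le b(t+\rho)\le bt+w_i/2.
\]
In both cases $w_i-s_i\le2bt$. Now \eqref{eq:choice} gives $4bt\le2bt+2w_\iota$, that is, $w_\iota\ge bt$.

\emph{The event $\ES$ has probability $\Omega(p^2)$.} Let $h_1=4b\theta_g/t$ and $h_2=h_1+4bv$. Adding either vector to $x_i$ raises $q_i$ by at least $4bt$. The two resulting values of $v'x_i$ differ by $4b$, so one of them has absolute value at least $2b$. Hence, whenever $i$ is the best candidate, one of the two shifts produces $\ES$. Writing $\Prob_h$ for the law of the characteristics with $x_i$ shifted by $h$, we get
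\[
p\le\Prob_{h_1}[\ES]+\Prob_{h_2}[\ES]\le2e^{32b^2/\sigma_g^2}\sqrt{\Prob[\ES]}.
\]
The last step is the Cauchy--Schwarz inequality: the normal likelihood ratio $d\Prob_h/d\Prob$ has second moment $e^{\|h\|^2/\sigma_g^2}$, and both shifts have norm at most $8b$.

The lemma follows with $c=\min_g\frac14b^2\|\theta_g\|^2e^{-64b^2/\sigma_g^2}$. \qed

\paragraph{Upper Bounds.}
Let $R=\sum_nr_n^2\Ind_{\EE_n}$. Summing Lemma~\ref{lem:key} over $n$ and using Lemma~\ref{lem:standard}(b,c),
\begin{equation}\label{eq:R}
\Ex[R]\le\frac{\Ex[W]}{c\,p^2}=\tO(1/p^2).
\end{equation}
We claim that, on $\EE_n$,
\begin{equation}\label{eq:round}
\reg(n)\le3SLr_n\qquad\text{and, if }a>0,\qquad s_\iota\le(1+L/a)\,r_nw_\iota.
\end{equation}
If $r_n=1$, this follows from $\reg(n)\le2SL$ and $s_\iota\le w_\iota$, which always hold. If $r_n<1$, then $\rho_g\le r_n\|\theta_g\|$ for every $g$. All widths are then at most $SLr_n$, and \eqref{eq:choice} gives the first bound. If the hire is subsidized and belongs to $g$, then \eqref{eq:basic} gives
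\[
Lr_n\|\theta_g\|\ge w_\iota>a\|\htheta_g\|\ge a(1-r_n)\|\theta_g\|.
\]
Hence $(1+L/a)r_n>1$, which gives the second bound.

We sum \eqref{eq:round} on $\EE$, and the two trivial bounds on $\EE^c$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Reg(N)&\le3SL\sqrt{NR}+2SLN\,\Ind_{\EE^c},\\
\Sub(N)&\le(1+L/a)\sqrt{WR}+\sqrt{NW}\,\Ind_{\EE^c}.
\end{align*}
By Lemma~\ref{lem:standard}, the terms containing $\Ind_{\EE^c}$ have expectations $\tO(\sqrt N)$ and $\tO(1)$, respectively. The same lemma shows that $L$ and $(1+L/a)\sqrt W$ have second moments $\tO(1)$. The Cauchy--Schwarz inequality and \eqref{eq:R} therefore give $\Ex[\Reg(N)]=\tO(\sqrt N/p)$ and $\Ex[\Sub(N)]=\tO(1/p)$.

\paragraph{Lower Bound.}
Consider round $\Nzero+1$. The law of the initial data is fixed. So there is a constant $C$ such that, with probability at least $1/2$, we have $\|x_1\|\ge1/C$ and, for all $g$, both $V_g\preceq(\lambda+C)I_d$ and $\|\htheta_g\|\le C/\lambda$. On this event, $w_j\ge\kappa\|x_j\|$ for every $j$, where $\kappa=\sigma_\epsilon\sqrt{(\log N)/(\lambda+C)}$. Since $C/\lambda=o(\kappa)$, for large $N$ we have $|\hat q_j|\le w_j/2$ for all $j$, and $w_1/3$ exceeds every threshold $a\|\htheta_g\|$. Then
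\[
\tfrac32w_\iota\ge\hat q_\iota+s_\iota\ge\hat q_1+w_1\ge\tfrac12w_1.
\]
The hire is therefore subsidized by at least $w_1/3$, and $\Ex[\Sub(N)]\ge\kappa/(6C)=\tilde\Omega(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:polylog}}\label{app:polylog}

We combine \eqref{eq:R} with the usual margin argument \citep{GZ}. The gap $\Delta_n=\min_{i\ne j}|q_i-q_j|$ is independent of $\EF_n$. Each difference $q_i-q_j$ has a bounded density, so $\Prob[\Delta_n\le u]=O(K^2u)$. Let $u_n=3S\ell r_n\Ind_{\EE_n}$, which is $\EF_n$-measurable. A nonzero regret is at least $\Delta_n$, so \eqref{eq:round} gives $\reg(n)\le u_n\Ind[\Delta_n\le u_n]$ on $\EE\cap\{L\le\ell\}$. This event contributes
\[
O(K^2)\sum_n\Ex[u_n^2]=\tO(K^2/p^2)
\]
to expected regret. For $d\ge2$, its complement has probability $O(1/N)$. Since $\Reg(N)\le2SLN$, the complement contributes $\tO(1)$ by Lemma~\ref{lem:standard}(c). \qed

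\section{The Excluded Parameter Values}\label{app:excluded}

\paragraph{Zero Coefficient}
Suppose Assumption~\ref{assp:sym} with $\theta=0$. Regret is identically zero, so the regret bound of Theorem~\ref{thm:lf} fails. The $\tO(1)$ bound on subsidies fails as well. Take $d=1$ and fix $K$. On $\EE\cap\{L\le\ell\}$, an event of probability $1-o(1)$, we have
\[
|\htheta_g|\le\rho_g,\qquad w_i=\rho_{g(i)}|x_i|,\qquad \rho_g\ge\frac{\sigma_\epsilon}{\sqrt{\lambda+N\ell^2}}.
\]
In each round, all candidates have $|x_i|>a$ with a fixed positive probability. When both events occur, the hire receives at least $a\rho_{g(\iota)}$. Hence $\Ex[\Sub(N)]=\tilde\Omega(\sqrt N)$ for every $a>0$.

\paragraph{Negative Mean Skill}
KN prove their Theorem~2 for $\mu\theta>0$ and describe the case $\mu\theta<0$ as similar. In that case the conclusion can fail. In the setting of Theorem~\ref{thm:lf}, take instead $\mu<0<\theta$ and $K_1=\lfloor\log_2N\rfloor+1$.

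In each round, all candidates have $|x_i|\ge\sigma/(2K)$ with probability at least $1/2$, by a union bound. By Hoeffding's inequality, at least $N/8$ of the rounds $\Nzero<n\le N/2$ have this property, except with probability $e^{-\Omega(N)}$. If group $2$ is perpetually underestimated, it follows that $V_1=\Omega(N/\log^2N)$, and so $\rho_1=o(1)$, in all rounds $n>N/2$. On $\EE$, we then have $\htheta_1>0$ in all those rounds.

When $\htheta_1>0$, the minority candidate is hired if $m_n<0$ and $z_n\htheta_2\ge0$. Let $\Phi$ be the standard normal distribution function. Given $\EF_n$, this has probability at least
\[
\Phi(|\mu|/\sigma)^{K_1}\,\Phi(-|\mu|/\sigma)=\Omega(N^{-\nu}),\qquad \nu=-\log_2\Phi(|\mu|/\sigma)<1.
\]
So the probability that every round $n>N/2$ has $\htheta_1>0$ and a majority hire is at most $\exp(-\Omega(N^{1-\nu}))$. By Lemma~\ref{lem:standard}(a), perpetual underestimation has probability $O(N^{-1/2}\log N)$, which is not $\tilde\Theta(1)$.

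\end{document}
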